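\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dR}{\mathbf{R}}
\newcommand{\dC}{\mathbf{C}}
\newcommand{\dK}{\mathbf{K}}
\newcommand{\dL}{\mathbf{L}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mean}{mean}

\begin{document}

\title{Characterizing the Value Functions of Polynomial Games on the Square and of Quantum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the value functions of zero-sum games on the unit square whose payoff is a polynomial in the two actions and in $d$ real parameters. A function $u:\dR^d\to\dR$ is such a value function if and only if it is semialgebraic and locally Lipschitz. The same condition characterizes the value functions of finite-dimensional zero-sum quantum games whose payoff matrix is polynomial in the parameters. On a bounded semialgebraic set of parameters, payoffs that are affine in the parameters yield exactly the Lipschitz semialgebraic functions.
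\end{abstract}

\section{Introduction}

A \emph{polynomial game on the square}%
\footnote{These games were introduced by Dresher, Karlin, and Shapley (1950). Parrilo (2006) showed that each of them can be solved by semidefinite programming.}
is a two-player zero-sum game in which each player chooses a number in $[0,1]$ and the payoff is a polynomial in the two numbers. When the coefficients are polynomials in parameters $z_1,\ldots,z_d$, the value in mixed strategies is a function $u:\dR^d\to\dR$. Two restrictions on $u$ are well known. It is locally Lipschitz, because the value moves no faster than the payoff. It is semialgebraic, because a mixed strategy matters only through finitely many moments (see Bolte, Gaubert, and Vigeral (2015)). We prove that there is no other restriction: for every $d$, every locally Lipschitz semialgebraic function on $\dR^d$ is the value function of a polynomial game on the square. We obtain the same characterization for quantum games, in which each player chooses a density matrix.

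Our starting point is the theorem of Ashkenazi-Golan, Solan, and Zseleva (2019): with finitely many actions and one parameter, the value functions are the continuous piecewise rational functions. They asked what happens with several parameters, and in particular in Bayesian games with more than two states of nature. We answer this question for the games on the square, rather than for games with finitely many actions.

There are two reasons to expect a less simple answer. First, one has to glue together the pieces of a function of several variables. Ashkenazi-Golan, Solan, and Zseleva related this step to the Pierce--Birkhoff Conjecture, according to which every continuous piecewise polynomial function is a maximum of minima of finitely many polynomials. Lai, Lim, and Ren (2026) have disproved that conjecture. Second, one has to produce arbitrary algebraic functions from strategy sets that are described by linear matrix inequalities. For a single decision maker this cannot be done. Helton and Nie (2009) conjectured that every convex semialgebraic set is a projection of a set so described, and Scheiderer (2018a, 2018b) showed that this is true in the plane and false in general. Our theorem shows that neither obstruction survives in two-player games on the square. Universality results for semialgebraic functions are also known for Nash equilibria of finite games with more than two players (Levy (2016)), where no Lipschitz condition arises.

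Like Ashkenazi-Golan, Solan, and Zseleva, we begin with a list of operations that preserve value functions. The main step is to show that, on bounded sets, these operations generate all Lipschitz semialgebraic functions. For this we localize at ultrafilters of semialgebraic sets, as Madden (1989) did for the Pierce--Birkhoff Conjecture, and use valuation theory. This way of studying Lipschitz functions is close to that of Halupczok and Yin (2018), and our expansions in one variable are related to the preparation theorem of Parusi\'nski (1994). The last step fits all the choices that a player makes in the construction into a single interval.

Section~\ref{sec:model} contains the model and the two theorems, Section~\ref{sec:proofs} contains their proofs, and Section~\ref{sec:discussion} presents consequences and limitations.

\section{The Model and the Main Results}
\label{sec:model}

\begin{definition}
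A \emph{polynomial game on the square} with $d$ parameters is a real polynomial $P(x,y,z)$, where $x,y\in[0,1]$ and $z\in\dR^d$. Its \emph{value function} is
\[ u(z)=\max_{\mu}\min_{\mu'}\iint P(x,y,z)\,\mu(dx)\,\mu'(dy), \]
where $\mu$ and $\mu'$ range over the probability measures on $[0,1]$.
\end{definition}

A \emph{density matrix} is a positive semidefinite Hermitian matrix with trace $1$. The following games were studied, without parameters, by Jain and Watrous (2009) and by Ickstadt, Theobald, and Tsigaridas (2024).

\begin{definition}
A \emph{polynomial quantum game} with $d$ parameters is a Hermitian matrix $H(z)$ on $\dC^m\otimes\dC^n$ whose entries are polynomials in $z\in\dR^d$. Its \emph{value function} is
\[ u(z)=\max_{\sigma}\min_{\sigma'}\ \tr\bigl(H(z)(\sigma\otimes\sigma')\bigr), \]
where $\sigma$ and $\sigma'$ range over the density matrices on $\dC^m$ and $\dC^n$, respectively.
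\end{definition}

In both models the maximum and the minimum commute, by the minimax theorem. We call a game \emph{affine} if its payoff has degree at most $1$ in $z$. A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities, and a function is semialgebraic if its graph is.

\begin{theorem}
\label{thm:global}
For every $d\ge1$ and every function $u:\dR^d\to\dR$, the following are equivalent.
\begin{enumerate}
\item[(a)] $u$ is semialgebraic and locally Lipschitz.
\item[(b)] $u$ is the value function of a polynomial game on the square.
\item[(c)] $u$ is the value function of a polynomial quantum game.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:affine}
For every bounded semialgebraic set $D\subset\dR^d$ and every function $u:D\to\dR$, the following are equivalent.
\begin{enumerate}
\item[(a)] $u$ is semialgebraic and Lipschitz.
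\item[(b)] $u$ coincides on $D$ with the value function of an affine polynomial game on the square.
\item[(c)] $u$ coincides on $D$ with the value function of an affine quantum game.
\end{enumerate}
\end{theorem}

\section{Proofs}
\label{sec:proofs}

We use freely the basic properties of semialgebraic sets, such as the Tarski--Seidenberg Theorem and $C^1$ cell decomposition; see Bochnak, Coste, and Roy (1998). A semialgebraic function $f$ that is $\ell$-Lipschitz on a set $S$ has a Lipschitz semialgebraic extension to the whole space, namely, $z\mapsto\inf_{s\in S}(f(s)+\ell\|z-s\|)$. A \emph{Nash function} is a function that is analytic and semialgebraic.

We also need two standard algebraic facts. A local ring is \emph{henselian} if every simple root, in the residue field, of a monic polynomial lifts to a root in the ring. Every local homomorphism from a local ring $R$ to a henselian local ring extends uniquely to a local homomorphism defined on the \emph{henselization} $R^h$.
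\begin{enumerate}
\item[(H.1)] The ring of germs of Nash functions at a point of $\dR^k$ is Noetherian, and it is the henselization of the ring of rational functions that are regular at that point (Bochnak, Coste, and Roy (1998), Chapter~8).
\item[(H.2)] The henselization of a valuation ring $R$ is a valuation ring that is algebraic over $R$ and has the same value group and residue field. If the value group is divisible and the residue field is $\dR$, then the field of fractions of $R^h$ is real closed (Engler and Prestel (2005), Sections~4.3 and~5.2).
\end{enumerate}

\subsection{An auxiliary class of value functions}

A \emph{test} on $\dR^n$ is a function $p(\xi,t)$ that is affine in $\xi\in\dR^n$ and polynomial in $t$. The point $\xi$ \emph{passes} the test if $p(\xi,t)\ge0$ for every $t\in[0,1]$.

\begin{definition}
A compact set $X\subset\dR^n$ is \emph{testable} if it is the set of points that pass finitely many tests $p_1,\ldots,p_m$ with the following properties.
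\begin{enumerate}
\item[(T.1)] There is $\xi$ such that $p_i(\xi,t)>0$ for every $i$ and every $t\in[0,1]$.
\item[(T.2)] For every $\xi\in X$ and every $i$, the polynomial $p_i(\xi,\cdot)$ is not identically zero.
\end{enumerate}
\end{definition}

Testable sets are convex. Any nondegenerate compact interval can replace $[0,1]$ in a test. An affine inequality $\phi(\xi)\ge0$ is expressed by the test $\phi(\xi)+t$, which satisfies (T.2). In particular, cubes are testable.

Denote by $\calA_k$ the set of functions $f:\dR^k\to\dR$ of the form
\begin{equation}
\label{eq:A}
f(z)=\max_{\xi\in X}\min_{\zeta\in Y}\Bigl(G_0(\xi,\zeta)+\sum_{i=1}^k z_iG_i(\xi,\zeta)\Bigr),
\end{equation}
where $X$ and $Y$ are testable and each $G_i$ is biaffine, that is, affine in each of its two arguments. These functions are continuous, and the game in (\ref{eq:A}) has a saddle point.

\begin{proposition}
\label{prop:closure}
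The sets $\calA_k$ have the following properties.
\begin{enumerate}
\item[(A.1)] $\calA_k$ contains the affine functions and is closed under multiplication by real numbers, and $\max\{z_1,z_2\}\in\calA_2$.
\item[(A.2)] If $f\in\calA_k$ and $g_1,\ldots,g_k\in\calA_d$, then $f(g_1,\ldots,g_k)\in\calA_d$.
\item[(A.3)] For every $f\in\calA_k$ there is $\widehat f\in\calA_{k+1}$ such that $\widehat f(c,z)=cf(z/c)$ whenever $c>0$.
\item[(A.4)] For every rational $r\in(0,1)$ and every $M>0$ there is $f\in\calA_2$ such that $f(w,s)=ws^r$ whenever $0<s\le M$ and $0\le ws^r\le Ms$.
\item[(A.5)] Every Nash function defined near a point of $\dR^k$ coincides near that point with a function in $\calA_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
For Statement (A.1), constant $G_i$ give the affine functions, exchanging the players and negating the payoff gives $-f$, and rescaling the payoff gives positive multiples. The payoff $\xi z_1+(1-\xi)z_2$, with $\xi\in[0,1]$, gives the maximum.

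For Statement (A.2), let $f$ be as in (\ref{eq:A}). On a compact set every affine function is a difference of two positive affine functions. Hence
\[ G_0(\xi,\zeta)+\sum_i g_i(z)G_i(\xi,\zeta)=\sum_j h_j(z)\phi_j(\xi)\psi_j(\zeta), \]
where $\phi_j$ and $\psi_j$ are affine and positive on $X$ and $Y$, respectively, and each $h_j$ is a constant or a real multiple of some $g_i$. By (A.1), $h_j$ is the value function of a game of the form (\ref{eq:A}), with strategy sets $X_j,Y_j$ and payoff $H_j(z;\cdot,\cdot)$. Set
\[ X^*=\{(\xi,(\xi_j)_j):\ \xi\in X,\ \xi_j\in\phi_j(\xi)X_j\text{ for every }j\}, \]
and define $Y^*$ analogously. The set $X^*$ is defined by the tests of $X$ together with the tests $\phi_j(\xi)\,p(\xi_j/\phi_j(\xi),t)$, where $p$ is a test of $X_j$. It inherits (T.1) and (T.2), so it is testable, and so is $Y^*$. The payoff
\[ \sum_j\phi_j(\xi)\psi_j(\zeta)\,H_j\Bigl(z;\frac{\xi_j}{\phi_j(\xi)},\frac{\zeta_j}{\psi_j(\zeta)}\Bigr) \]
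is biaffine on $X^*\times Y^*$ and affine in $z$. Player~1 guarantees $f(g_1(z),\ldots,g_k(z))$ by choosing $\xi$ optimally in the game of $f$, and each $\xi_j/\phi_j(\xi)$ optimally in the game of $h_j$. The same holds for Player~2. This proves (A.2). In particular, $\calA_d$ is a vector space that is closed under maxima, minima, and absolute values.

For Statement (A.4), write $r=p/q$ with positive integers $p<q$, and let
\[ X_r=\{(\xi_1,\xi_2):\ 0\le\xi_2\le M,\ 0\le\xi_1\le\xi_2^{\,r}\}. \]
This set is defined by $\xi_1\ge0$, $\xi_2\le M$, and
\[ r\xi_2+(1-r)t^q-t^{q-p}\xi_1\ge0\qquad\text{for every }t\in[0,M^{1/q}]. \]
Indeed, the points of $X_r$ pass this test by the inequality of weighted means. For the converse take $t=0$, and then $t=\xi_2^{1/q}$ if $\xi_2>0$, or $t\downarrow0$ if $\xi_2=0$. Interior points of $X_r$ satisfy (T.1), and the coefficient of $t^q$ gives (T.2). Consider the payoff $w\xi_1+\zeta(s-\xi_2)$ on $X_r\times[0,M]$. Player~1 obtains $ws^r$ by playing $(s^r,s)$. Player~2 pays at most $ws^r$ by playing $\zeta=rws^{r-1}\in[0,M]$, because $\xi_2\mapsto w\xi_2^{\,r}$ is concave.

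It remains to prove Statement (A.5). When $s^2\le M$ we have $s^2=\max_{\xi\in X_{1/2}}(2|s|\xi_1-\xi_2)$. Therefore, on a bounded set, the product of two functions in $\calA_k$ coincides with a function in $\calA_k$.

Next, let $P_a(t)=\sum_{i=0}^na_it^i$, let $t^0$ be a simple real root of $P_{a^0}$, and for $a$ near $a^0$ let $\tau=\tau(a)$ be the root of $P_a$ near $t^0$. We show that $\tau$ coincides near $a^0$ with a function in $\calA_{n+1}$. Write $P_a(t)=(t-\tau)g_a(t)$ and set $\lambda_a(t)=1/g_a(\tau)+\kappa(t-\tau)$. For a suitable constant $\kappa$, a small compact interval $J$ around $t^0$, and all $a$ near $a^0$, the function $\lambda_ag_a$ is strictly increasing on $J$. Thus
\[ q_a(t):=\tau-t+\lambda_a(t)P_a(t)=(t-\tau)\bigl(\lambda_a(t)g_a(t)-1\bigr) \]
is nonnegative on $J$ and is not identically zero.

Let $Y$ be the set of triples $(c,\lambda,q)$, where $c\in[-M,M]$, $\lambda$ and $q$ are polynomials of degrees at most $1$ and $n+1$ with coefficients in $[-M,M]$, $q\ge0$ on $J$, and $\int_Jq\ge1/M$. For large $M$ this set is testable, and it contains $(\tau,\lambda_a,q_a)$ for all $a$ near $a^0$. Let $X$ be a large cube in $\dR^{n+2}$. The payoff is $c+\langle\xi,v\rangle$, where $v$ is the vector of coefficients of $c-t+\lambda(t)P_a(t)-q(t)$. It is biaffine, and affine in $a$. With $(\tau,\lambda_a,q_a)$ Player~2 pays exactly $\tau$. With $\xi=-(1,\tau,\ldots,\tau^{n+1})$ Player~1 obtains $\tau+q(\tau)\ge\tau$. The value is therefore $\tau(a)$.

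Now fix a point of $\dR^k$, let $\mathcal N$ be the ring of Nash germs there, and let $\mathcal B\subseteq\mathcal N$ consist of those that are germs of functions in $\calA_k$. We have shown that $\mathcal B$ is a ring that contains the polynomials and is closed under taking simple roots. This includes $1/g$, the root of $gt-1$, when $g\in\mathcal B$ does not vanish at the point. Hence $\mathcal B$ is a henselian local ring. By (H.1), the inclusion of the regular rational functions in $\mathcal B$ extends to a local homomorphism $\mathcal N\to\mathcal B\subseteq\mathcal N$. By uniqueness it is the identity, so $\mathcal B=\mathcal N$.
\end{proof}

\subsection{Lipschitz geometry}

The point $\dR^0$ is a \emph{Lipschitz cell}. A Lipschitz cell in $\dR^k$ is a set of the form
\[ \{(z',t):z'\in S,\ t=\phi(z')\}\qquad\text{or}\qquad\{(z',t):z'\in S,\ \phi(z')<t<\psi(z')\}, \]
where $S$ is a Lipschitz cell in $\dR^{k-1}$ and $\phi<\psi$ are Lipschitz semialgebraic functions on $S$. The next result is due to Kurdyka (1992) and Parusi\'nski (1994); see also Kurdyka and Parusi\'nski (2006).

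\begin{theorem}
\label{thm:cells}
Every bounded semialgebraic set is a finite union of sets, each of which is a Lipschitz cell in suitable linear coordinates. Any two points of such a cell are joined within it by a path whose length is at most a constant times their distance.
\end{theorem}

The next two lemmas are of a known type; for estimates similar to the second see Halupczok and Yin (2018). We write $z_{-i}$ for $z$ without its $i$th coordinate.

\begin{lemma}
\label{lem:graphs}
A bounded semialgebraic set $W\subset\dR^d$ of dimension less than $d$ is covered by finitely many graphs $\{z_i=\theta(z_{-i})\}$, where $1\le i\le d$ and $\theta:\dR^{d-1}\to\dR$ is Lipschitz and semialgebraic.
\end{lemma}

\begin{proof}
Partition $W$ into semialgebraic $C^1$ manifolds. At each point there is a unit normal vector, and one of its coordinates, say the $i$th, has absolute value at least $1/\sqrt d$. All tangent vectors $v$ at the point then satisfy $|v_i|\le\sqrt d\,\|v_{-i}\|$. Partition each manifold according to the least $i$ for which this inequality holds on the tangent space, and decompose each part into $C^1$ cells with $z_i$ as the last coordinate. Each cell is the graph of a $C^1$ function of $z_{-i}$ with bounded derivative. By Theorem~\ref{thm:cells}, its base is a finite union of semialgebraic sets on which this function is Lipschitz. Extend each restriction to $\dR^{d-1}$.
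\end{proof}

\begin{lemma}
\label{lem:radius}
Let $a:\dR^k\to(0,\infty)$ be semialgebraic. There is a closed semialgebraic set $W$, empty or of dimension less than $k$, with the following property. Let $\delta=\min\{1,\dist(\cdot,W)\}$. For all rational $r,s$ and all $M>0$, the function $\delta\cdot\min\{M,a^r\delta^s\}$, extended by $0$ on $W$, is Lipschitz.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Take a nonzero square-free polynomial $P(z,T)$, not divisible by $T$, that vanishes on the graph of $a$, and let $n$ be its total degree. Let $\Delta(z)\not\equiv0$ be the product of its leading coefficient, constant coefficient, and discriminant with respect to $T$. Let $W$ be the closure of the set of points $z$ at which either $a$ is discontinuous, or $\Delta(z+\sqrt{-1}\,s\,e_i)=0$ for some real $s$ and some coordinate vector $e_i$. For a fixed $i$, the second condition holds at finitely many points of each line parallel to $e_i$ on which $\Delta\not\equiv0$. Hence $\dim W<k$.

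Fix $z\notin W$ and $i$. On the complex disc $|t|<\delta(z)$ we have $\Delta(z+te_i)\ne0$. On this disc the roots of $P(z+te_i,\cdot)$ are therefore holomorphic functions that never vanish and never meet. One of them, $f$, equals $a(z+te_i)$ for real $t$. If $f$ is not constant, it takes each value $\omega$ at most $n$ times: either $P(z+te_i,\omega)$ is a nonzero polynomial in $t$, or $\omega$ is a constant root, which $f$ does not meet. So the image of $\log f$ contains no disc of radius larger than $\pi n$. By Bloch's Theorem this image contains a disc of radius $\beta\,\delta(z)|f'(0)/f(0)|$, where $\beta>0$ is an absolute constant. It follows that $\delta\,\|\nabla\log a\|$ is bounded outside $W$.

Let $h=\delta\min\{M,a^r\delta^s\}$. Outside $W$, the local Lipschitz constant of $\log h$ is at most a constant times $1/\delta$, and $h\le M\delta$. Hence $h$ is uniformly Lipschitz on segments that avoid $W$. If a segment meets $W$, the values of $h$ at its endpoints are at most $M$ times its length.
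\end{proof}

\subsection{Generating all Lipschitz semialgebraic functions}

\begin{proposition}
\label{prop:main}
For every Lipschitz semialgebraic function $u:\dR^d\to\dR$ and every compact cube $C\subset\dR^d$, some function in $\calA_d$ coincides with $u$ on $C$.
\end{proposition}

\begin{proof}
We use induction on $d$. The case $d=0$ is trivial. Assume that the claim holds in all dimensions less than $d$. Call a semialgebraic subset of $C$ \emph{good} if $u$ coincides on it with a function in $\calA_d$.

\medskip\noindent\textbf{Step 1: It suffices to cover $C$ by finitely many good sets.}

By Theorem~\ref{thm:cells} we may assume that these sets are Lipschitz cells $S_1,\ldots,S_m$, each in its own linear coordinates. Consider one of them, and let $\phi_k,\psi_k$ be the functions that bound its $k$th coordinate, with $\psi_k=\phi_k$ in the case of a graph. By the induction hypothesis we may take them in $\calA_{k-1}$. Define recursively
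\[ \pi_k(z)=\min\bigl\{\psi_k(\pi_1,\ldots,\pi_{k-1}),\ \max\{\phi_k(\pi_1,\ldots,\pi_{k-1}),z_k\}\bigr\}. \]
The map $\pi=(\pi_1,\ldots,\pi_d)$ fixes the cell pointwise and takes values in its closure. Its components, in any linear coordinates, are in $\calA_d$.

Let $\pi^j$ be this map for $S_j$, and let $v_j\in\calA_d$ coincide with $u$ on $S_j$, hence on its closure. If $\ell$ is a Lipschitz constant of $u$ for the norm $\|\cdot\|_1$, then
\[ u(z)=\min_j\bigl(v_j(\pi^j(z))+\ell\,\|z-\pi^j(z)\|_1\bigr),\qquad z\in C. \]
Indeed, every term is at least $u(z)$, and the $j$th term equals $u(z)$ on $S_j$. The right-hand side is in $\calA_d$.

\medskip\noindent\textbf{Step 2: Localization.}

If $C$ has no finite cover by good sets, then some ultrafilter of semialgebraic subsets of $\dR^d$ contains $C$ and contains no good set. We therefore fix an ultrafilter $\alpha$ that contains $C$, and show that it contains a good set.

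Identify two semialgebraic functions on $\dR^d$, not necessarily continuous, if they agree on a member of $\alpha$. The classes form an ordered field $\dL\supseteq\dR$. It is real closed, because square roots and roots of polynomials of odd degree can be chosen pointwise. In $\dL$ we write
\begin{itemize}
\item $f\lesssim g$ if $|f|\le M|g|$ for some real $M$, and $f\asymp g$ if $f\lesssim g\lesssim f$;
\item $f\ll g$ if $|f|\le\ep|g|$ for every real $\ep>0$.
\end{itemize}
For nonzero $f$ and $g$, exactly one of $f\ll g$ and $g\lesssim f$ holds. The \emph{bounded} elements form a valuation ring $V=\{f:f\lesssim1\}$. Each $f\in V$ has a \emph{limit} $f^\circ\in\dR$, defined by $f-f^\circ\ll1$. The value group of a subfield of $\dL$ is its multiplicative group modulo $\asymp$. A \emph{Nash expression} in $w\in V^m$ is an element $F(w)\in V$, where $F$ is a Nash function defined near $w^\circ$.

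Let $\Lambda\subseteq V$ be the set of classes of functions in $\calA_d$. We have to prove that $u\in\Lambda$. For a positive $c\in\Lambda$, set
\[ \Lambda_c=\{w\in V:\ cw\in\Lambda\}. \]
We will use four rules.
\begin{enumerate}
\item[(B.1)] A Nash expression in elements of $\Lambda_c$ is in $\Lambda_c$. In particular, $\Lambda_c$ is a ring.
\item[(B.2)] If $b,c\in\Lambda$ are positive and $c\lesssim b$, then $\Lambda_b\subseteq\Lambda_c$.
\item[(B.3)] Let $b,c,e\in\Lambda$ be positive and let $r\in(0,1)$ be rational. If $c\lesssim b$ and $e(c/b)^r\lesssim c$, then $e(c/b)^r\in\Lambda$.
\item[(B.4)] Let $\dL_0\supseteq\dR$ be a subfield of $\dL$ with divisible value group, over which $\dL$ is algebraic. Then every element of $V$ is a Nash expression in elements of $V\cap\dL_0$.
\end{enumerate}
For (B.1), take by (A.5) a function $f\in\calA_m$ that equals $F$ near $w^\circ$. Then $cF(w)=\widehat f(c,cw)\in\Lambda$ by (A.2) and (A.3). For (B.2), let $w\in\Lambda_b$. Since $c/b\in\Lambda_b$, also $(c/b)w\in\Lambda_b$, which means that $cw\in\Lambda$. For (B.3), we have $e(c/b)^r=\widehat f(b,e,c)$, where $f$ is given by (A.4) with a large $M$.

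For (B.4), let $V_0=V\cap\dL_0$, and let $B\subseteq V$ be the set of Nash expressions in elements of $V_0$. It is a local ring, and it is henselian because a simple root is a Nash function of the coefficients. So the inclusion $V_0\subseteq B$ extends to a local homomorphism $V_0^h\to B$. This map is injective, because $V_0^h$ is a domain that is algebraic over $V_0$. By (H.2), its image is a valuation ring with a real closed field of fractions. The ordered field $\dL$ is algebraic over that field, and so equals it. The image is thus a valuation ring of $\dL$ that is dominated by $V$, hence it equals $V$. Therefore $B=V$.

\medskip\noindent\textbf{Step 3: The direction in which $\alpha$ is thinnest.}

For each $i$, let $\Theta_i\subset\dL$ be the set of elements $|z_i-\theta(z_{-i})|$, where $\theta$ is Lipschitz and semialgebraic. There is an index $i$ such that every element of $\bigcup_j\Theta_j$ is bounded from below by an element of $\Theta_i$. Otherwise, for every $i$ some element of the union would be smaller than all of $\Theta_i$, and the least of these $d$ elements would be smaller than itself. We may assume that $i=d$, and we write $z=(z',t)$.

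A \emph{center} is a Lipschitz semialgebraic function $\theta(z')$. By the induction hypothesis, for every center $\theta$,
\begin{equation}
\label{eq:centers}
\theta,\quad |t-\theta|,\quad u(z',\theta)\quad\text{belong to }\Lambda.
\end{equation}
If $t=\theta$ in $\dL$ for some center, then $u=u(z',\theta)\in\Lambda$. We assume from now on that this is not the case.

For every nonempty semialgebraic set $W\subset\dR^d$ with $\dim W<d$,
\begin{equation}
\label{eq:thin}
|t-\theta|\lesssim\dist(z,W)\quad\text{for some center }\theta.
\end{equation}
Indeed, since $C\in\alpha$ we may assume that $W$ is bounded. Cover it by graphs as in Lemma~\ref{lem:graphs}. The minimum of the corresponding functions $|z_i-\theta(z_{-i})|$ is Lipschitz and vanishes on $W$, so it is at most a constant times $\dist(z,W)$. In $\dL$ this minimum belongs to $\bigcup_j\Theta_j$, and (\ref{eq:thin}) follows from the choice of the last coordinate.

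In particular, every member of $\alpha$ has dimension $d$. Let $\dK\subset\dL$ be the real closed field of classes of semialgebraic functions of $z'$ alone. Then $t\notin\dK$, and $\dL$ is algebraic over $\dK(t)$. We record two consequences of (\ref{eq:thin}).
\begin{enumerate}
\item[(C.1)] For every $b\in\dK$ there is a center $\theta$ with $|t-\theta|\lesssim|t-b|$.
\item[(C.2)] For every positive $a\in\dK$ there is a positive $\delta\in\dK\cap\Lambda$ such that $|t-\theta|\lesssim\delta$ for some center $\theta$, and every bounded element $a^r\delta^s$ with rational $r,s$ is in $\Lambda_\delta$.
\end{enumerate}
For (C.1), apply (\ref{eq:thin}) to the graph of $b$. For (C.2), apply Lemma~\ref{lem:radius} to an everywhere positive representative of $a$. The functions $\delta$ and $\delta\min\{M,a^r\delta^s\}$ are in $\Lambda$ by the induction hypothesis. The center is given by (\ref{eq:thin}) for $W\times\dR$; if $\delta=1$, any center will do. We call $\delta$ a \emph{radius} of $a$.

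We now distinguish two cases, according to whether some center is closest to $t$ up to a constant factor.

\medskip\noindent\textbf{Step 4: There is a center $\theta$ such that $|t-\theta|\lesssim|t-\theta'|$ for all centers $\theta'$.}

Set $c=|t-\theta|$. We prove that $\Lambda_c=V$. This suffices: since $u$ is Lipschitz, $(u-u(z',\theta))/c$ is bounded, and then $u\in\Lambda$ by (\ref{eq:centers}).

Every radius $\delta$ satisfies $c\lesssim\delta$, so (C.2) and (B.2) give $V\cap\dK\subseteq\Lambda_c$. Moreover, no $a\in\dK$ satisfies $a\asymp c$. Otherwise $b=\theta+((t-\theta)/a)^\circ a$ would satisfy $|t-b|\ll c$, contrary to (C.1).

A \emph{monomial} is an element $ac^r$ with $a\in\dK\setminus\{0\}$ and $r$ rational. We claim that every bounded monomial is in $\Lambda_c$. We have seen this for $r=0$. For $r\ne0$ the monomial is, up to sign, a positive integer power of one of the following elements, where $b\in\dK$ is positive and $n\ge2$. Let $\delta$ be a radius of $b$.
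\begin{itemize}
\item $(c/b)^{1/n}$ with $c\lesssim b$. By (C.2), $b'=\min\{b,\delta\}$ is in $\Lambda$, and $c\lesssim b'$. Rule (B.3) with $e=c$ gives $(c/b')^{1/n}\in\Lambda_c$. Multiply by $(b'/b)^{1/n}\in V\cap\dK$.
\item $(b/c)^{1/n}$ with $b\lesssim c$. Since $b\lesssim\delta$, (C.2) shows that $e=\delta(b/\delta)^{1/n}$ is in $\Lambda$. Rule (B.3) gives $c\,(b/c)^{1/n}=e\,(c/\delta)^{1-1/n}\in\Lambda$.
\end{itemize}

Let $\dL_0$ be the field generated by the monomials. It contains $\dK(t)$. Monomials with different exponents $r$ are never equivalent under $\asymp$, so a sum of such monomials is equivalent to its largest term. Hence the value group of $\dL_0$ is divisible. Write a bounded element of $\dL_0$ as a ratio of two such sums, and divide both by the largest term of the denominator. The element takes the form
\[ \frac{m_1+\cdots+m_k}{1+m'_1+\cdots+m'_l}, \]
with monomials $m_i\lesssim1$ and $m'_j\ll1$. By (B.1) it is in $\Lambda_c$. Rules (B.4) and (B.1) now give $\Lambda_c=V$.

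\medskip\noindent\textbf{Step 5: For every center $\theta$ there is a center $\theta'$ such that $|t-\theta'|\ll|t-\theta|$.}

A \emph{chart} is a pair $(\theta,\rho)$, where $\theta$ is a center, $\rho\in\dK\cap\Lambda$ is positive, and $|t-\theta|\ll\rho$. Its \emph{coordinate} is $\eta=(t-\theta)/\rho\ll1$. Given finitely many $b_j\in\dK$, there is a chart with $\rho\ll|t-b_j|$ for all $j$. Indeed, by (C.1) we can choose centers with $|t-\theta|\ll|t-\widetilde\theta|\ll\min_j|t-b_j|$, and take $\rho=|\theta-\widetilde\theta|$.

Since $\dK$ is real closed, a nonzero element of $\dK(t)$ is an element of $\dK$ times a product of integer powers of factors $t-b$ and $(t-b)^2+e^2$, with $b,e\in\dK$. Take a chart with $\rho\ll|t-b|$, so that $\theta-b\asymp t-b$, and substitute $t=\theta+\rho\eta$. Each factor becomes a nonzero element of $\dK$ times $1+w_1\eta+w_2\eta^2$, with $w_1,w_2\in V\cap\dK$. It follows that $\dK(t)$ has the same value group as $\dK$, which is divisible. It also follows that finitely many bounded elements of $\dK(t)$ are, in a common chart, Nash expressions in $\eta$ and in elements of $V\cap\dK$. By (B.4) there are a chart, a tuple $w$ in $V\cap\dK$, and a Nash function $F$ defined near $(w^\circ,0)$ such that
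\begin{equation}
\label{eq:F}
u=F(w,\eta).
\end{equation}

As an equality of functions, (\ref{eq:F}) holds on a member of $\alpha$ that is contained in $C$. By cell decomposition it holds on a member of the form $\{z'\in S,\ b_1(z')<t<b_2(z')\}$. Pass to a new chart whose $\rho$ is $\ll$ than $|t-b_1|$, $|t-b_2|$, and the distance from $t$ to the old center. The old coordinate equals $w'+w''\eta$, where $\eta$ is the new one, $w',w''\in\dK$, and $w',w''\ll1$. After we append $w',w''$ to $w$, equation (\ref{eq:F}) keeps its form. In the new chart $b_1<\theta+\rho e<b_2$ for every $e\in V\cap\dK$. Therefore
\begin{equation}
\label{eq:Fe}
u(z',\theta+\rho e)=F(w,e)\quad\text{for every $e\in V\cap\dK$ with $|e^\circ|$ sufficiently small.}
\end{equation}

Let $F_k$ be the coefficient of $\eta^k$ in the Taylor expansion of $F$ in its last variable. In the Noetherian local ring of Nash germs at $(w^\circ,0)$, the ideal $I$ generated by $F_1,F_2,\ldots$ is generated by $F_1,\ldots,F_n$ for some $n$. We have $F-F_0\in I+(\eta^k)$ for every $k$. By Krull's Intersection Theorem,
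\begin{equation}
\label{eq:Krull}
F-F_0=\sum_{k=1}^nF_kU_k
\end{equation}
for some Nash germs $U_k$. By (\ref{eq:Fe}), $F_0(w)=u(z',\theta)$. If $F_1(w)=\cdots=F_n(w)=0$, then $u=u(z',\theta)\in\Lambda$. Otherwise let $a=F_j(w)\in\dK$ have the largest absolute value among them. Let $\widetilde w$ consist of $w$ and the bounded elements $F_k(w)/a$, and define the Nash function $H$ by $H(\widetilde w,\eta)=\sum_k(F_k(w)/a)U_k(w,\eta)$. Then, for $e$ as in (\ref{eq:Fe}),
\begin{equation}
\label{eq:H}
u-u(z',\theta)=aH(\widetilde w,\eta),\qquad u(z',\theta+\rho e)-u(z',\theta)=aH(\widetilde w,e).
\end{equation}
Differentiating (\ref{eq:Krull}) $j$ times in $\eta$ gives $\partial_\eta^jH(\widetilde w,0)=j!$. So the real function $H(\widetilde w^\circ,\cdot)$ does not vanish identically near $0$. Take in (\ref{eq:H}) a small real $e$ at which it is nonzero. Since $u$ is Lipschitz, we obtain
\[ a\lesssim\rho. \]

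The element $a/\rho$ and the entries of $\widetilde w$ are finitely many elements of $V\cap\dK$. By (C.2) and (B.2) there is a center $\theta'$ such that $c=|t-\theta'|$ satisfies $c\ll\rho$ and all these elements are in $\Lambda_c$. Set $\eta'=(\theta'-\theta)/\rho\in\dK$, so that $\eta'\ll1$. Both $\eta$ and $\eta'$ are in $\Lambda_\rho\subseteq\Lambda_c$. By (\ref{eq:H}) with $e=\eta'$,
\[ u-u(z',\theta')=(t-\theta')\cdot\frac a\rho\cdot\frac{H(\widetilde w,\eta)-H(\widetilde w,\eta')}{\eta-\eta'}. \]
The divided difference of a Nash function is a Nash function. By (B.1), the product of the last two factors is in $\Lambda_c$. Thus $u-u(z',\theta')\in\Lambda$, and $u\in\Lambda$ by (\ref{eq:centers}).
\end{proof}

\subsection{Passing to the square and to quantum games}

The games constructed so far use many tests. We first merge them into one test by giving each its own frequency, in the manner of a Riesz product.

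\begin{lemma}
\label{lem:merge}
Every testable set $X$ is an affine image of a compact set that is defined by a single test satisfying (T.1).
\end{lemma}

\begin{proof}
The substitution $t=(1+\cos\varphi)/2$ identifies polynomials on $[0,1]$ with cosine polynomials. Let $f_1^\xi,\ldots,f_m^\xi$ be the tests of $X$ in this form, and let $\mu_i(\xi)=\mean(f_i^\xi)$ be the average over a period. By (T.2), as $\xi$ ranges over $X$ the vector $\mu(\xi)$ stays in a compact subset of $(0,\infty)^m$.

Choose strictly positive cosine polynomials $\kappa_1,\ldots,\kappa_m$ whose Gram matrix $\Gamma=(\mean(\kappa_i\kappa_j))$ is so close to the identity that $\Gamma^{-1}\mu(\xi)$ is positive for every $\xi\in X$. They are obtained by uniform approximation of normalized nonnegative even continuous functions with disjoint supports. For $\xi\in X$, the function $f_0^\xi=\sum_j(\Gamma^{-1}\mu(\xi))_j\kappa_j$ is strictly positive, and $\mean(f_0^\xi\kappa_i)=\mu_i(\xi)$.

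Let $N$ bound the degrees of all these cosine polynomials. Choose distinct primes $\ell_0,\ldots,\ell_m>2N$ and set $a_j=\prod_{k\ne j}\ell_k$. For $1\le i\le m$ define a linear map on cosine polynomials by
\[ (\Pi_iQ)(\varphi)=\frac1{a_i}\sum_{\psi\in[0,2\pi):\ a_i\psi\equiv\varphi\ (\mathrm{mod}\ 2\pi)}Q(\psi)\,\kappa_i(a_0\psi). \]
It preserves nonnegativity. It keeps those frequencies of $Q(\psi)\kappa_i(a_0\psi)$ that are divisible by $a_i$, and divides them by $a_i$. For $\xi\in X$ set
\[ Q^\xi(\psi)=f_0^\xi(a_0\psi)\prod_{j=1}^m\frac{f_j^\xi(a_j\psi)}{\mu_j(\xi)}. \]
The frequencies in the expansion of $Q^\xi(\psi)\kappa_i(a_0\psi)$ are $\sum_{j=0}^mk_ja_j$ with $|k_j|\le2N$. If such a sum is divisible by $a_i$, then reduction modulo $\ell_j$ gives $k_j=0$ for every $j\ne i$. Consequently,
\[ \Pi_iQ^\xi=\mean(f_0^\xi\kappa_i)\,f_i^\xi/\mu_i(\xi)=f_i^\xi. \]

Let $E$ be the affine space of pairs $(\xi,Q)$, where $Q$ is a cosine polynomial of degree at most $N\sum_ja_j$ and $\Pi_iQ=f_i^\xi$ for $i=1,\ldots,m$. Let $\widehat X\subseteq E$ be defined by the single test $Q\ge0$. Its projection is contained in $X$ because each $\Pi_i$ preserves nonnegativity, and equals $X$ because $(\xi,Q^\xi)\in\widehat X$. If $\xi$ is as in (T.1), then $Q^\xi>0$. Finally, on $\widehat X$ we have $\mean(Q)\cdot\min\kappa_1\le\mu_1(\xi)$. The coefficients of a nonnegative cosine polynomial are bounded by twice its mean, so $\widehat X$ is compact.
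\end{proof}

Next we let each player enforce the constraint of the other. For $i=1,2$, let $\calC_i$ be a closed convex cone in a Euclidean space, with dual cone $\calC_i^*$. Let $A_i$ be an affine map from a Euclidean space $E_i$ to that space, which takes some value in the interior of $\calC_i$. Assume that $X=A_1^{-1}(\calC_1)$ and $Y=A_2^{-1}(\calC_2)$ are compact. Call a compact convex set $\calX\subseteq E_1\times\calC_2^*$ \emph{rich} if
\begin{itemize}
\item it contains $\Sigma\times\{0\}$ for some neighborhood $\Sigma$ of $X$, and
\item its projection to $\calC_2^*$ contains all sufficiently small elements of $\calC_2^*$.
\end{itemize}
Rich sets $\calY\subseteq E_2\times\calC_1^*$ are defined symmetrically.

\begin{lemma}
\label{lem:enforce}
Let $G(z;\xi,\zeta)$ be biaffine on $E_1\times E_2$ and affine in $z$, and let $v(z)$ be its value on $X\times Y$. Let $D$ be bounded, and let $\calX$ and $\calY$ be rich. If $K$ is sufficiently large, then for every $z\in D$ the game on $\calX\times\calY$ with payoff
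\begin{equation}
\label{eq:enforce}
\bigl((\xi,\nu),(\zeta,\nu')\bigr)\mapsto G(z;\xi,\zeta)-K\langle\nu,A_2(\zeta)\rangle+K\langle\nu',A_1(\xi)\rangle
\end{equation}
has value $v(z)$.
\end{lemma}

\begin{proof}
Fix $z\in D$ and an optimal strategy $\xi^*\in X$. By Lagrange duality under Slater's condition, there is $\nu^*\in\calC_2^*$ such that
\[ G(z;\xi^*,\zeta)-\langle\nu^*,A_2(\zeta)\rangle\ge v(z)\qquad\text{for every }\zeta\in E_2. \]
Substituting a fixed $\zeta$ for which $A_2(\zeta)$ is interior to $\calC_2$ shows that $\|\nu^*\|$ is bounded uniformly in $z\in D$.

Set $\lambda=K^{-1/2}$. For large $K$, uniformly in $z$, there is a point $(\xi',\lambda\nu^*)\in\calX$, and the point $\xi''=(\xi^*-\lambda\xi')/(1-\lambda)$ is in $\Sigma$. Hence
\[ (\xi^*,\nu^*/K)=\lambda(\xi',\lambda\nu^*)+(1-\lambda)(\xi'',0)\in\calX. \]
This strategy guarantees $v(z)$, because $\langle\nu',A_1(\xi^*)\rangle\ge0$ for every $\nu'\in\calC_1^*$. The argument for Player~2 is symmetric.
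\end{proof}

\begin{proposition}
\label{prop:games}
Let $f\in\calA_d$ and let $D\subset\dR^d$ be bounded. Then $f$ coincides on $D$ with the value function of an affine polynomial game on the square, and with that of an affine quantum game.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:merge}, $f$ has a representation (\ref{eq:A}) in which each of the compact sets $X\subset E_1$ and $Y\subset E_2$ is defined by one test that satisfies (T.1). This is the setting of Lemma~\ref{lem:enforce}, where $\calC_1=\calC_2$ is the cone of polynomials of some bounded degree that are nonnegative on $[0,1]$. The dual cone consists of integration against nonnegative measures on $[0,1]$. Write $\mathrm{ev}_s$ for evaluation at $s$.

Take a simplex with vertices $v_0,\ldots,v_n$ that contains $X$ in its interior, distinct points $x_0,\ldots,x_n\in(\frac12,1]$, and a polynomial map $\xi:[0,1]\to E_1$ with $\xi(x_k)=v_k$. Define the polynomial curve
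\[ \gamma(x)=\Bigl(\xi(x),\ \prod_{k=0}^n(x-x_k)^2\cdot\mathrm{ev}_{(2x-1)^2}\Bigr)\in E_1\times\calC_2^*,\qquad x\in[0,1]. \]
Its convex hull $\calX$ is rich. Indeed, $\gamma(x_k)=(v_k,0)$. Moreover, as $x$ ranges over $[0,\frac12]$, the point $(2x-1)^2$ ranges over $[0,1]$ while the product stays bounded away from $0$. Construct a curve $\gamma'$ with convex hull $\calY$ for Player~2 in the same way. Let $P(x,y,z)$ be the payoff (\ref{eq:enforce}) at $(\gamma(x),\gamma'(y))$. It is a polynomial, and it is affine in $z$. Since (\ref{eq:enforce}) is biaffine, the mixed extension of $P$ is the game on $\calX\times\calY$. By Lemma~\ref{lem:enforce}, for large $K$ its value on $D$ is $f$.

To obtain a quantum game, let $N=2k+1$ bound the degrees of $P$ in $x$ and $y$. The expected payoff under $P$ is a biaffine function of the moment vectors $(m_1,\ldots,m_N)$ of the two players. With $m_0=1$, a vector is the moment vector of a probability measure on $[0,1]$ if and only if the matrix
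\[ A(m)=(m_{i+j+1})_{i,j=0}^k\oplus(m_{i+j}-m_{i+j+1})_{i,j=0}^k \]
is positive semidefinite (Karlin and Shapley (1953)). For the Lebesgue measure it is positive definite. We are again in the setting of Lemma~\ref{lem:enforce}, now with the self-dual cone of positive semidefinite Hermitian matrices on $\dC^{2k+2}$.

Take a simplex with vertices $v_0,\ldots,v_N$ that contains the set of moment vectors in its interior. Map a density matrix $\sigma$ on $\dC^{N+1}\oplus\dC^{2k+2}$ to the pair formed by $\sum_{j=0}^N\sigma_{jj}v_j$ and the second diagonal block of $\sigma$. This map is linear and its image is rich. Using it for both players turns (\ref{eq:enforce}) into a biaffine function of two density matrices. Since traces equal $1$, this function has the form $\tr(H(z)(\sigma\otimes\sigma'))$, where $H(z)$ is Hermitian and affine in $z$. Lemma~\ref{lem:enforce} completes the proof.
\end{proof}

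\begin{proof}[Proof of Theorems~\ref{thm:global} and~\ref{thm:affine}]
In both models the value is the max--min of a polynomial over two compact semialgebraic sets, of moment vectors or of density matrices. It is therefore semialgebraic. The values at two parameters differ by at most the largest difference between the two payoffs. So the value function is locally Lipschitz, and it is Lipschitz if the game is affine. Thus, in both theorems, each of (b) and (c) implies (a).

If $u$ satisfies (a) of Theorem~\ref{thm:affine}, extend it to a Lipschitz semialgebraic function on $\dR^d$ and apply Propositions~\ref{prop:main} and~\ref{prop:games}. This proves Theorem~\ref{thm:affine}.

Finally, let $u$ satisfy (a) of Theorem~\ref{thm:global}. The maximum of $|u|$ and the Lipschitz constant of $u$ on the ball of radius $R$ are finite, nondecreasing, semialgebraic functions of $R$. Hence they are at most a constant times $(1+R)^n$ for some $n$. On the convex set $D=(0,1]\times[-1,1]^d$, the semialgebraic function
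\[ U(s,z)=s^{n+2}\,u(z/s) \]
is locally Lipschitz, and its partial derivatives are bounded wherever they exist. So $U$ is Lipschitz. By Theorem~\ref{thm:affine}, it is the value on $D$ of an affine game of either kind, with payoff $G(s,z)$. Let $h(z)=1+\|z\|^2$. The payoff $h^{n+2}G(1/h,z/h)$ is polynomial in $z$, and its value is $h^{n+2}U(1/h,z/h)=u(z)$ for every $z\in\dR^d$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Consider a Bayesian game with finitely many states of nature, in which neither player observes the state, both choose actions in $[0,1]$, and the payoff in each state is a polynomial in the actions. Such a game is the same thing as an affine game over the simplex of priors. By Theorem~\ref{thm:affine}, for any number of states, the value functions of these games are exactly the Lipschitz semialgebraic functions on the simplex.

Larger action sets give no new value functions. If the action sets are nonempty compact semialgebraic sets of any dimension, and the payoff is polynomial in the actions and the parameters, then the value function is still semialgebraic and locally Lipschitz. By Theorem~\ref{thm:global}, a game on the square has the same value at every parameter. Polynomial payoffs, in contrast, cannot be replaced by rational ones. Bolte, Gaubert, and Vigeral (2015) give a game on the square with a rational payoff whose value is $z/(2\ln(1+z))$ for $z\in(0,1]$.

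Theorem~\ref{thm:global} applies to the counterexamples mentioned in the introduction. A continuous piecewise polynomial function is locally Lipschitz, so it is the value of a polynomial game on the square even when it is not a maximum of minima of finitely many polynomials. The support function of a nonempty compact convex semialgebraic set is Lipschitz, so it is the value of a polynomial quantum game even when the set has no semidefinite representation.

Our results do not characterize the value functions of games with finitely many actions and several parameters. Those functions are piecewise rational, and so form a proper subclass. In addition, the proof of Proposition~\ref{prop:main} relies on compactness and gives no explicit bound on the size of the game. We do not know how the least degree of $P$, or the least dimension of the quantum game, grows with $d$ and with the degrees of the polynomials that define $u$.

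\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Ashkenazi-Golan, G., Solan, E., and Zseleva, A. (2019). Characterizing the value functions of polynomial games. arXiv:1910.06798.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

Bolte, J., Gaubert, S., and Vigeral, G. (2015). Definable zero-sum stochastic games. \emph{Mathematics of Operations Research}, 40, 171--191.

Dresher, M., Karlin, S., and Shapley, L. S. (1950). Polynomial games. In \emph{Contributions to the Theory of Games I}, Annals of Mathematics Studies 24, 161--180.

Engler, A. J., and Prestel, A. (2005). \emph{Valued Fields}. Springer.

Halupczok, I., and Yin, Y. (2018). Lipschitz stratifications in power-bounded o-minimal fields. \emph{Journal of the European Mathematical Society}, 20, 2717--2767.

Helton, J. W., and Nie, J. (2009). Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. \emph{SIAM Journal on Optimization}, 20, 759--791.

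Ickstadt, C., Theobald, T., and Tsigaridas, E. (2024). Semidefinite games. \emph{International Journal of Game Theory}, 53.

Jain, R., and Watrous, J. (2009). Parallel approximation of non-interactive zero-sum quantum games. In \emph{Proceedings of the 24th IEEE Conference on Computational Complexity}, 243--253.

Karlin, S., and Shapley, L. S. (1953). \emph{Geometry of Moment Spaces}. Memoirs of the American Mathematical Society 12.

Kurdyka, K. (1992). On a subanalytic stratification satisfying a Whitney property with exponent~1. In \emph{Real Algebraic Geometry (Rennes, 1991)}, Lecture Notes in Mathematics 1524, 316--322.

Kurdyka, K., and Parusi\'nski, A. (2006). Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. \emph{Advanced Studies in Pure Mathematics}, 43, 137--177.

Lai, Z., Lim, L.-H., and Ren, J. (2026). Pierce--Birkhoff conjecture is false. arXiv:2609.10420.

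Levy, Y. J. (2016). Projections and functions of Nash equilibria. \emph{International Journal of Game Theory}, 45, 435--459.

Madden, J. J. (1989). Pierce--Birkhoff rings. \emph{Archiv der Mathematik}, 53, 565--570.

Parrilo, P. A. (2006). Polynomial games and sum of squares optimization. In \emph{Proceedings of the 45th IEEE Conference on Decision and Control}, 2855--2860.

Parusi\'nski, A. (1994). Lipschitz stratification of subanalytic sets. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 27, 661--696.

Scheiderer, C. (2018a). Semidefinite representation for convex hulls of real algebraic curves. \emph{SIAM Journal on Applied Algebra and Geometry}, 2, 1--25.

Scheiderer, C. (2018b). Spectrahedral shadows. \emph{SIAM Journal on Applied Algebra and Geometry}, 2, 26--44.

\endgroup

\end{document}
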